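# Mass Drift and the Sign of the Nudge: Convergence and Collapse of Physical Learning in Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium propagation (EP) and coupled learning (CL) conserve the conductance mass of a circuit in the limit of zero nudge. We determine where the drift of this mass leads at a fixed nonzero nudge. We treat continuous-time, full-batch training on any graph, with every edge trainable and with strongly monotone, piecewise analytic elements.

With a negative nudge, a reflecting rule at zero conductance, and an explicit bound on the initial nudged loss, EP never disconnects an output. The loss and the normalized conductances converge, and the gap between the nudged and true losses tends to zero. For analytic elements, the true loss becomes stationary in time average at a polynomial rate. At regular limits with positive loss, the circuit also satisfies the first-order conditions for being the stiffest one that makes its predictions.

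With a positive nudge, and data on which no linear combination of the outputs can be fitted arbitrarily well, both EP and CL disconnect every output in finite time. Symmetric nudging does not prevent loss of mass in nonlinear circuits.

## 1. Introduction

Equilibrium propagation [1] and coupled learning [2] train a physical network by comparing two equilibria. In one the outputs are free, and in the other they are nudged. Each edge adjusts itself using its own voltage drop in the two states. The rules are usually justified by sending the nudge to zero, but a device needs a nudge large enough to measure. The resulting error in the gradient is normally treated as a bias to be reduced, for example by symmetric nudging [3].

Existing convergence results leave this regime largely open for EP. McGinnis, Li and Mori [4] prove local convergence in linear circuits at zero nudge. For the rule that clamps outputs fully to their targets, convexity gives global convergence when there are no hidden nodes [5, 6]. With hidden nodes, van Waarde, Scellier and Nguyen [6] obtain subsequential convergence to a stationary point of the contrastive function, for one example and conductances bounded away from zero. At finite nudge, EP descends a surrogate loss, which lies above the true loss when the nudge is negative [7]. Experiments on Hopfield networks in [7] also found negative nudges to work better than positive ones.

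Our starting point is the work of McGinnis, Kline and Mori [8]. They show that the mass $K=\frac12\sum_e\kappa_e^2$ is conserved at zero nudge, and that in linear circuits a finite nudge makes it drift. Their paper raises four questions.

- Can training be guaranteed to keep the outputs connected?
- Does positive nudging on unfittable data remove every input-output path, as their simulations suggest?
- Can the drift act as a regularizer?
- Is symmetric nudging enough to protect a nonlinear circuit?

We address these questions for continuous-time, full-batch training of the circuits of Section 2. All edges are trainable and strongly monotone, and the graph and the number of outputs are arbitrary.

The main result is Theorem 4.1. Suppose EP pushes the outputs *away* from their targets, zero conductances obey the reflecting rule, and the initial surrogate loss is below an explicit threshold. Then no output is ever disconnected, and the loss and the normalized conductances converge. For analytic elements, a scale-invariant stationarity defect of the *true* loss has mean square $O(T^{-1/(2M+1)})$ on $[0,T]$, where $M$ is the number of edges. The nudge never has to be reduced, because the growth of the mass weakens its effect.

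At a regular limit with positive loss, the same drift selects for stiffness (Theorem 4.4). For well-specified noisy linear regression in a circuit containing a crossbar, the loss tends to its global minimum. In the nondegenerate case without hidden nodes, the limiting circuit is independent of the initialization (Theorem 4.5).

The opposite sign destroys the circuit. Under a noise condition that holds for almost every sufficiently large data set, EP and CL disconnect all outputs in finite time (Theorem 4.6). Every second-order scheme with real nudges, including the symmetric one, drains the mass of some nonlinear voltage divider (Theorem 4.9).

The main new tool is Lemma 3.2, a form of the conservation law that survives at finite nudge. If the conductances have a large gap in size, the mass above the gap is almost conserved. Like the exact law, it rests on Tellegen's identity, whose role is discussed in [9].

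Several other ideas are borrowed. The convergence of directions in Lemma 4.3 adapts the method of Kurdyka, Mostowski and Parusiński [10]; see [11, 12] for smooth flows at infinity. Implicit bias through norm growth is familiar from homogeneous neural networks [13, 14]. A surrogate that becomes exact as the norm grows occurs in structured prediction [15]. Other inductive biases of circuits are studied in [16, 17].

**The paper is organized as follows.** Section 2 defines the model, and Section 3 proves the finite-nudge conservation estimates. Section 4 applies them to negative, positive and symmetric nudging. Section 5 discusses what remains open.

## 2. Mathematical Set-Up

Fix a connected graph with $N$ nodes, $M$ edges and incidence vectors $d_e$. The matrices $P$ and $Q$ select disjoint, nonempty sets of input and output nodes. Ground counts as an input, there are $O$ outputs, and no edge joins two inputs. The remaining nodes are hidden. The energy is

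$$
G(x;\kappa)=\sum_{e=1}^M\kappa_e\,g_e(d_e^\top x),\qquad \kappa\in[0,\infty)^M .
$$

Throughout, $g_e\in C^1(\mathbb R)$, $g_e(0)=g_e'(0)=0$, and there are constants $0<a\le b$ with

$$
a\le \frac{g_e'(u)-g_e'(u')}{u-u'}\le b\qquad(u\ne u'). \tag{2.1}
$$

The data are $B$ pairs $(v,w)$ with entries in $[-1,1]$, and $\langle\cdot\rangle$ denotes the average over them. Voltages are limited by supply rails at $\pm V$ with $V>1$, so the states for input $v$ form the set

$$
X=\{x\in[-V,V]^N: P^\top x=v\}.
$$

We assume that $[-2V,2V]$ is a finite union of closed intervals, on each of which $g_e$ agrees with a function analytic near that interval. This covers linear resistors and leaky diodes. We call the circuit *smooth* if every $g_e$ is analytic.

**Free and nudged states.** A free state $x_0$ minimizes $G$ on $X$. Put $r=Q^\top x_0-w$ and $\ell(x)=\frac12\|Q^\top x-w\|^2$.

- In EP, a nudged state $x_\eta$ minimizes $G+\eta\ell$ on $X$.
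- In CL, it minimizes $G$ on $X$ subject to $Q^\top x=Q^\top x_0-\eta r$.

Thus $\eta>0$ pulls toward the target, as in the drift formula of [8]. Our EP is the original rule of [1]. The version in [8] freezes the nudging force and has the same zero-nudge limit.

A node is *live* if a path of positive conductances joins it to an input. Free voltages at live nodes are unique and lie in $[-1,1]$. On every other component they equal an arbitrary constant. When all outputs are live, the loss is $\Phi(\kappa)=\frac12\langle\|r\|^2\rangle$.

At a node with voltage $V$, all currents flow outward, so the corresponding entry of $\nabla_xG$ is nonnegative. The opposite holds at $-V$. Optimality therefore gives Kirchhoff's law at every hidden node, even on a rail, and at every output in the free state. In EP the output currents $j=Q^\top\nabla_xG(x_\eta)$ satisfy

$$
j_o=-\eta(x_{\eta,o}-w_o)\ \text{ off the rails},\qquad |j_o|\le|\eta|\,|x_{\eta,o}-w_o|\ \text{ on them}. \tag{2.2}
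$$

For $\eta>0$, the same sign argument shows that no nudged EP output lies on a rail.

**Learning dynamics.** The update is

$$
U_e=\frac1\eta\big\langle g_e(d_e^\top x_0)-g_e(d_e^\top x_\eta)\big\rangle .
$$

Since the states need not be unique, let $\mathcal U(\kappa)$ be the convex hull of all such updates. We absorb the convex weights into $\langle\cdot\rangle$. The *reflecting rule* of [8] becomes

$$
\dot\kappa\in\mathcal V(\kappa):=\{U+\nu:\ U\in\mathcal U(\kappa),\ \nu\ge0,\ \nu\cdot\kappa=0\}. \tag{2.3}
$$

A trajectory is a Lipschitz curve in $[0,\infty)^M$ satisfying (2.3) almost everywhere. The map $\mathcal U$ is bounded and has closed graph and nonempty convex values. Hence projected Euler approximations have a subsequence converging to a trajectory on $[0,\infty)$, from any initial point [18]. Our results hold for every trajectory, so uniqueness is not needed.

**Connectivity.** For $y$ with $P^\top y=0$, put $\mathcal D(y)=\sum_e\kappa_e(d_e^\top y)^2$. Define a symmetric matrix $D$ and numbers $\mathcal R$ and $\kappa_e^{\rm eff}$ by

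$$
\zeta^\top D\zeta=\min_{Q^\top y=\zeta}\mathcal D(y),\qquad
\frac1{\mathcal R}=\min_{\text{outputs }o}\ \min_{y_o=1}\mathcal D(y),\qquad
\kappa^{\rm eff}_e=\min_{d_e^\top y=1}\mathcal D(y).
$$

All outputs are live exactly when $\mathcal R<\infty$, and then $\mathcal R=\max_o(D^{-1})_{oo}$. At the other extreme, $D=0$ means that no output is joined to an input or to another output. Note that $\kappa_e\le\kappa_e^{\rm eff}\le\sqrt M\|\kappa\|$.

**Stationarity.** Consider a smooth circuit with live outputs. Let $H$ be the Hessian of $G$ at $x_0$ on the live non-input nodes. If both ends of $e$ are live, differentiating Kirchhoff's law gives

$$
\partial_e\Phi=-\big\langle g_e'(d_e^\top x_0)\,d_e^\top H^{-1}Qr\big\rangle . \tag{2.4}
$$

Otherwise, changing $\kappa_e$ alone has no effect on the outputs, and $\partial_e\Phi=0$.

Enlarging $\kappa$ shrinks the gradient without changing the loss. We therefore measure stationarity by the scale-invariant quantity

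$$
\mathcal S(\kappa)=\max_e\big\{\kappa_e(\partial_e\Phi)_++\kappa_e^{\rm eff}(\partial_e\Phi)_-\big\}.
$$

It vanishes exactly when $\partial_e\Phi\ge0$ for all $e$, with equality wherever $\kappa_e>0$.

Below, $c$ and $C$ denote positive constants. In Section 3 they depend only on the graph, $a$, $b$ and $V$. In Section 4 they may also depend on the elements, the data, $\eta$ and the trajectory, unless stated otherwise.

## 3. Conservation Laws at Finite Nudge

For a free state and a nudged state of either rule, write

$$
y=x_\eta-x_0,\qquad \zeta=Q^\top y,\qquad j=Q^\top\nabla_xG(x_\eta),\qquad E=G(x_\eta)-G(x_0)\ge0 .
$$

### 3.1. Drift of the mass

Since $G$ is linear in $\kappa$,

$$
\dot K=\kappa\cdot U=-\langle E\rangle/\eta . \tag{3.1}
$$

This is the nonlinear form of the drift identity in [8].

**Lemma 3.1.** *We have*

$$
E\ge\tfrac a2\,\zeta^\top D\zeta,\qquad \|j\|^2\le b^2(\operatorname{tr}D)\,\zeta^\top D\zeta,\qquad \kappa_e|d_e^\top y|\le C\|j\| .
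$$

*Proof.* Kirchhoff's law in the free state gives Tellegen's identity,

$$
\sum_e\kappa_e\,g_e'(d_e^\top x_0)\,d_e^\top \tilde y=0\qquad\text{whenever }P^\top\tilde y=0. \tag{3.2}
$$

With $\tilde y=y$, this and (2.1) give $E\ge\frac a2\mathcal D(y)$, which proves the first bound.

Let $\tilde\kappa_e\in[a\kappa_e,b\kappa_e]$ be $\kappa_e$ times the secant slope of $g_e'$ between the two voltage drops. Then $y$ is the potential in the linear circuit $\tilde\kappa$ with grounded inputs and injected currents $j$. Hence $j=D(\tilde\kappa)\zeta$ with $0\le D(\tilde\kappa)\le bD$, which proves the second bound.

Finally, merge the inputs into one node. The current in this linear circuit has no directed cycles, so it decomposes into paths from sources to sinks. No edge can therefore carry more than $\|j\|_1$. ∎

### 3.2. Conservation across a gap

**Lemma 3.2 (Strong edges almost conserve their mass).** *Split the edges into a strong set, on which $\kappa_e\ge S>0$, and a weak set, on which $\kappa_e\le s$. Then*

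$$
\Big|\sum_{e\ \mathrm{strong}}\kappa_e\big(g_e(d_e^\top x_\eta)-g_e(d_e^\top x_0)\big)\Big|\le C\,\frac{\|j\|\,(s+\|j\|)}{S}.
$$

*Proof.* On strong edges, $|d_e^\top y|\le C\|j\|/S$ by Lemma 3.1. So the sum differs by at most $C\|j\|^2/S$ from

$$
\sum_{e\ \mathrm{strong}}\kappa_e\,g_e'(d_e^\top x_0)\,d_e^\top y. \tag{3.3}
$$

Merge the inputs. In each component of the graph of strong edges, including single nodes, choose a base node. Take the merged input as the base of its component. Define $\tilde y$ by subtracting from $y$ its value at the base of each component.

Then $P^\top\tilde y=0$, $\|\tilde y\|_\infty\le C\|j\|/S$, and $d_e^\top\tilde y=d_e^\top y$ on strong edges. By (3.2), the sum (3.3) equals

$$
-\sum_{e\ \mathrm{weak}}\kappa_e\,g_e'(d_e^\top x_0)\,d_e^\top\tilde y ,
$$

whose absolute value is at most $Cs\|j\|/S$. ∎

### 3.3. Gradient structure of EP

The surrogate loss of EP [7] is

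$$
\Phi_\eta(\kappa)=\frac1\eta\Big\langle\min_X(G+\eta\ell)-\min_XG\Big\rangle .
$$

It is Lipschitz but need not be differentiable. The next lemma is a chain rule of the kind studied in [19].

**Lemma 3.3.** *Along any locally Lipschitz curve in $[0,\infty)^M$, for almost every $t$,*

$$
\tfrac{d}{dt}\Phi_\eta(\kappa(t))=-\xi\cdot\dot\kappa(t)\qquad\text{for all }\xi\in\mathcal V(\kappa(t)).
$$

*In particular, $\dot\Phi_\eta=-\|\dot\kappa\|^2$ along EP trajectories.*

*Proof.* Take a time $t$ at which the curve and all the minimum values are differentiable. If $x$ is any minimizer at time $t$, its energy minus the minimum energy is a nonnegative function of time that vanishes at $t$. So the minimum has derivative $\sum_eg_e(d_e^\top x)\dot\kappa_e$. Likewise, $\nu\cdot\kappa$ is nonnegative and vanishes at $t$, so $\nu\cdot\dot\kappa=0$. Averaging proves the claim. ∎

## 4. Applications of Conservation

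### 4.1. Convergence under negative nudging

In this subsection and the next, $\eta=-\beta<0$. We write $m=\|\kappa\|$ and $\theta=\kappa/m$. The surrogate takes the form

$$
\Phi_\eta=\Big\langle\max_{x\in X}\Big[\ell(x)-\frac{G(x)-G(x_0)}\beta\Big]\Big\rangle . \tag{4.1}
$$

**Theorem 4.1 (Negative nudging converges).** *Consider any EP trajectory (2.3) with $\eta<0$ and*

$$
\Phi_\eta(\kappa(0))<V^2/2 . \tag{4.2}
$$

1. *The resistance $\mathcal R(\kappa(t))$ is bounded. In particular, no output is ever disconnected.*
2. *The losses $\Phi$ and $\Phi_\eta$ converge to the same limit $\Phi_\infty$, and*
$$\Phi\le\Phi_\eta\le\Phi_\infty+Ct^{-1/(2M+1)}.$$
3. *The direction $\theta(t)$ has a limit $\theta_\infty$. Either $\kappa(t)$ converges to a circuit with zero loss, or there are $\alpha>0$ and a rational $\gamma\ge1/M$ such that*
$$
\Phi_\eta-\Phi_\infty\sim\alpha\, m^{-\gamma},\qquad m^{2+\gamma}\sim\gamma(2+\gamma)\alpha\,t. \tag{4.3}
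$$
*If $\Phi_\infty>0$, the second alternative holds and $\gamma\le1$.*
4. *If the circuit is smooth, then for $T\ge1$,*
$$
\frac1T\int_0^T\mathcal S(\kappa(t))^2\,dt\le C\,T^{-1/(2M+1)} .
$$

Condition (4.2) is mild. We have $\Phi\le2O$, and $\Phi_\eta\to\Phi$ as $\eta\to0$ when the outputs are live. So if $V>2\sqrt O$, every initial circuit with live outputs satisfies (4.2) for all sufficiently small $\beta$.

We need two lemmas. Let $\Omega=\{\kappa\ge0:\Phi_\eta(\kappa)\le\Phi_\eta(\kappa(0))\}$, which contains the trajectory. For $\xi=U+\nu\in\mathcal V(\kappa)$, put

$$h=\xi\cdot\kappa=\langle E\rangle/\beta\ge0.$$

Along the trajectory, $h=\dot K$.

**Lemma 4.2.** *On $\Omega$, the resistance $\mathcal R$ is bounded, $m\ge c$, and $\Phi$ is Lipschitz. For every $\kappa\in\Omega$ and $\xi\in\mathcal V(\kappa)$,*

$$
0\le\Phi_\eta-\Phi\le C\sqrt h,\qquad \Phi\le Cmh,\qquad \|\xi\|\ge c\,h^{M+1}. \tag{4.4}
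$$

*If the circuit is smooth, then also*

$$
\mathcal S\le C\big(m\|\xi\|+\sqrt h\big). \tag{4.5}
$$

*Proof.* **Connectivity.** Let the output $o$ and the potential $\varphi$ attain the minimum defining $1/\mathcal R$. For each example, choose $|u|\le2V$ so that $x_0+u\varphi$ puts output $o$ on the rail farther from $w_o$. By (2.1) and (3.2), this costs at most $2bV^2/\mathcal R$ in energy. Truncating the other voltages to $[-V,V]$ does not increase the energy. Hence (4.1) gives

$$
\Phi_\eta\ge \frac{V^2}2-\frac{2bV^2}{\beta\mathcal R}.
$$

By (4.2), $\mathcal R\le C$ on $\Omega$. It follows that $m\ge c$ and $D\ge c\,\mathrm{Id}$.

**Lipschitz bound.** Let $x,x'$ be free states for $\kappa,\kappa'\in\Omega$. Their difference is the potential in a linear circuit with conductances between $a\kappa$ and $b\kappa$, driven by the currents

$$\sum_e(\kappa_e-\kappa_e')\,g_e'(d_e^\top x')\,d_e.$$

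In that circuit, the Green's function of an output takes values in $[0,\mathcal R/a]$. Testing against it gives $\|Q^\top(x'-x)\|\le C\|\kappa'-\kappa\|$.

**The first two estimates.** By (2.2), $j_o=\beta(r_o+\zeta_o)$ off the rails. On a rail, $|\zeta_o|\ge V-1$. Together with Lemma 3.1, this gives

$$
\|j\|\le C,\qquad \|j-\beta r\|\le C\|\zeta\|,\qquad \langle\|\zeta\|^2\rangle\le Ch,\qquad \langle\|j\|^2\rangle\le Cmh. \tag{4.6}
$$

Hence $\Phi\le Cmh$. Also, by (4.1),

$$0\le\Phi_\eta-\Phi=\langle\ell(x_\eta)-\ell(x_0)\rangle-h\le C\sqrt h.$$

**The speed estimate.** Suppose $h>0$. Since $E\le\beta\max_X\ell$, we have $h\le C$. Put $\Lambda=C_1/h$, with $C_1$ large enough that $\Lambda\ge2$.

One of the $M+1$ intervals $(\Lambda^i,\Lambda^{i+1})$, $0\le i\le M$, contains no conductance. Apply Lemma 3.2 with $s=\Lambda^i$ and $S=\Lambda s$. The strong edges contribute at most $C/\Lambda$ to $h=\sum_e\kappa_e\xi_e$, and this is at most $h/2$ if $C_1$ is large. Therefore

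$$
\frac h2\le\sum_{e\ \mathrm{weak}}\kappa_e\xi_e\le\sqrt M\,\Lambda^M\|\xi\|,
$$

which completes the proof of (4.4).

**The gradient error.** We work on the live nodes, where $|y|\le\|\zeta\|$ by the maximum principle. Expanding Kirchhoff's law about $x_0$ and using Lemma 3.1 gives

$$
Hy=Qj+\sum_{e'}q_{e'}d_{e'},\qquad |q_{e'}|\le C\kappa_{e'}(d_{e'}^\top y)^2\le C\|\zeta\|.
$$

The vector $H^{-1}d_e$ is the potential of a unit current between the ends of $e$, with the inputs merged and held at zero. All its values, including that zero, lie between its values at those ends. Hence

$$\|H^{-1}d_e\|_\infty\le d_e^\top H^{-1}d_e\le \frac1{a\kappa_e^{\rm eff}}.$$

With (4.6), this yields

$$
\kappa_e^{\rm eff}\,\big|d_e^\top y-\beta\,d_e^\top H^{-1}Qr\big|\le C\|\zeta\|,\qquad \kappa_e^{\rm eff}\,|d_e^\top y|\le C.
$$

Expanding $g_e$ in the definition of $U_e$ and comparing with (2.4), we get

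$$\kappa_e^{\rm eff}\,|U_e+\partial_e\Phi|\le C\sqrt h.$$

Finally, $U_e\le\xi_e$, with equality if $\kappa_e>0$. This proves (4.5). ∎

The second lemma follows the proof of the gradient conjecture in [10]. We include the argument because our flow is nonsmooth and constrained. Put $f=\Phi_\eta-\Phi_\infty$, where $\Phi_\infty=\lim_t\Phi_\eta(\kappa(t))$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to $\kappa$. Where $f>0$, set

$$
\lambda=h/f,\qquad p=m\|\xi_\perp\|/f .
$$

**Lemma 4.3.** *One of the following holds.*

- *The trajectory converges and $f=O(1/t)$.*
- *The direction $\theta(t)$ converges, (4.3) holds for some $\alpha>0$ and rational $\gamma>0$, and $\lambda\to\gamma$, $p\to0$ along a sequence $t_k\to\infty$.*

*Proof.* If $f$ reaches zero, the trajectory is constant from then on. So assume $f>0$. In the time variable $d\tau=f\,dt/m^2$, Lemma 3.3 gives

$$
(\log m)'=\lambda,\qquad \|\theta'\|=p,\qquad(\log f)'=-\lambda^2-p^2. \tag{4.7}
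$$

The set

$$\Gamma=\{(\kappa,\xi):\kappa\in\Omega,\ f(\kappa)>0,\ \xi\in\mathcal V(\kappa)\}$$

is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use two standard facts [20]: curve selection, and the Puiseux expansion of definable functions of one variable. They imply the following principle.

> Let $\phi\ge0$ and $\epsilon>0$ be definable functions. If $\phi\to0$ along every definable curve on which $\epsilon\to0$, then $\phi\le\epsilon^\delta$ for small $\epsilon$, with some rational $\delta>0$. If $\phi$ is bounded along every such curve, then it is bounded for small $\epsilon$.

**Exponents.** Consider a definable curve in $\Gamma$ on which $f\to0$. If $m$ is bounded, then $\|d\kappa/df\|=o(1/f)$, and Lemma 3.3 gives $\lambda+p\to\infty$.

If $m\to\infty$, then $fm^\gamma$ has a positive limit for some rational $\gamma>0$, and $m\,d\theta/dm\to0$. Lemma 3.3 now gives

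$$
m\,\frac{d\log f}{dm}=-\lambda+o(1)\,p . \tag{4.8}
$$

So $\lambda\to\gamma$ if $p$ is bounded.

Let $\mathcal X$ be the set of limits of $\lambda$ along sequences in $\Gamma$ with $f+1/m\to0$ and $p$ bounded. It is definable and consists of positive rationals, so it is finite. Fix a positive integer $p_0$ exceeding all its elements, and put $F_\gamma=\log(fm^\gamma)$.

By the principle, there are $\delta,C_0>0$ with the following property. If $f+1/m$ is small and $p\le p_0$, then for some $\gamma\in\mathcal X$,

$$
|\lambda-\gamma|\le m^{-\delta},\qquad |F_\gamma|\le C_0 . \tag{4.9}
$$

If instead $p>p_0$, then (4.7) gives, for every $0<\gamma\le p_0$,

$$
F_\gamma'=\gamma\lambda-\lambda^2-p^2\le-\tfrac12(\lambda^2+p^2). \tag{4.10}
$$

**Case 1: $fm^{p_0}\le C$ along the trajectory.** On the part of $\Gamma$ where this bound holds, every definable curve with $f\to0$ has $\lambda+p\to\infty$. Indeed, either $m$ is bounded or the exponent of the curve is at least $p_0$. Hence $\lambda+p\ge f^{-\mu}$ for small $f$ and some $\mu>0$.

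By (4.7), $(f^\mu)'\le-\frac\mu2(\lambda+p)$. So $\log m$ and $\theta$ have finite variation, and $\kappa$ converges. Also $\dot f\le-cf^2$, so $f=O(1/t)$.

**Case 2: $fm^{p_0}$ is unbounded.** Then $m\to\infty$, and by (4.10) there are arbitrarily late times with $p\le p_0$. So for some $\gamma\in\mathcal X$, the region $|F_\gamma|\le C_0$ is visited at arbitrarily late times.

For large $m$, the regions $|F_\gamma|\le C_0+1$ for different $\gamma$ are disjoint. By (4.9) and (4.10), $F_\gamma$ therefore decreases whenever $C_0<|F_\gamma|\le C_0+1$. The trajectory cannot leave the region upward, and it could not return if it left downward. So it eventually stays there. Write $F=F_\gamma$.

By (4.7), (4.9) and (4.10), we have $(F+m^{-\delta}/\delta)'\le-p^2/2$. Thus $F$ has a limit $\log\alpha$. The function

$$
Y=F-\log\alpha+2m^{-\delta}/\delta
$$

satisfies $Y\ge m^{-\delta}/\delta$, $Y'\le-p^2/2$ and $Y\to0$ along the trajectory.

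Consider the part of $\Gamma$ where $p\le p_0$, $|F|\le C_0$ and $Y\ge m^{-\delta}/\delta$. Here $Y$ is definable, since the logarithm is restricted to a compact interval. On a definable curve in this set with $Y\to0$, we have $m\to\infty$ and $F\to\log\alpha$. The Puiseux expansion, (4.8) and (4.9) give

$$
|F-\log\alpha|\le C\,|m\,dF/dm|\le Cm^{-\delta}+o(1)\,p .
$$

So $Y/(p+m^{-\delta/2})\to0$. The principle yields $\mu\in(0,1)$ such that

$$Y^{1-\mu}\le p+m^{-\delta/2}$$

for small $Y$. This inequality is trivial when $p>p_0$. At late times, therefore,

$$
p\le-\frac4\mu\,(Y^\mu)'\ \ \text{ if }p\ge m^{-\delta/2},\qquad p\le\frac2\gamma\,\lambda\, m^{-\delta/2}\ \ \text{ otherwise}.
$$

Both bounds are integrable in $\tau$, so $\theta$ converges.

The function $|\lambda-\gamma|$ is also integrable. Where $p\le p_0$, it is at most $2\lambda m^{-\delta}/\gamma$. Where $p>p_0$, it is at most $\lambda^2+p^2\le-2Y'$. Hence $\log m-\gamma\tau$ converges, and $\tau\to\infty$. Integrating $dt/d\tau=m^{2+\gamma}e^{-F}$ gives (4.3). Since $p$ is integrable, it tends to zero along a sequence of times, and there $\lambda\to\gamma$ by (4.9). ∎

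*Proof of Theorem 4.1.* Part 1 is contained in Lemma 4.2.

By Lemma 3.3, $\int_0^\infty\|\dot\kappa\|^2dt<\infty$. By (4.4), $(\Phi_\eta-\Phi)^{4M+4}$ is then integrable. It is Lipschitz in time, so it tends to zero. Thus $\Phi\to\Phi_\infty$.

Now apply Lemma 4.3. If $\kappa$ converges, then $h=\dot K$ is integrable, and $\Phi\le Cmh$ forces $\Phi_\infty=0$.

Otherwise, at the times $t_k$ we have $h\asymp m^{-\gamma}$ and $\|\dot\kappa\|\asymp m^{-\gamma-1}$. The speed estimate in (4.4) gives $\gamma+1\le(M+1)\gamma$, that is, $\gamma\ge1/M$. If $\Phi_\infty>0$, then $h\ge c/m$ at late times, so $\gamma\le1$. This proves part 3.

Since $\gamma/(2+\gamma)\ge1/(2M+1)$, both $f(T)$ and $K(T)/T$ are $O(T^{-1/(2M+1)})$ in either alternative. This completes part 2. Finally, (4.5) gives

$$
\int_0^T\mathcal S^2\,dt\le C\,m(T)^2\int_0^T\|\dot\kappa\|^2dt+C\int_0^T\dot K\,dt\le C\,K(T),
$$

which proves part 4. ∎

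### 4.2. Which circuit is selected

Many circuits can have the same vector of predictions $Z(\kappa)\in\mathbb R^{BO}$. Negative nudging distinguishes among them by the scale-invariant *compliance*

$$
\Psi(\kappa)=\tfrac12\|\kappa\|\,\big\langle r^\top Q^\top H^{-1}Qr\big\rangle .
$$

A small value means that the outputs are stiff in the directions of the residuals.

Let $\mathcal T$ be the cone of directions $u$ with $u_e\ge0$ wherever $\theta_{\infty,e}=0$. Call $\theta_\infty$ *regular* if $Z$ takes values in an affine space and the derivative $Z'(\theta_\infty)$ maps $\mathcal T$ onto its space of directions. This is a boundary version of the rank condition in [4].

**Theorem 4.4 (Selection for stiffness).** *In Theorem 4.1, suppose that the circuit is smooth, $\Phi_\infty>0$, and every node is live in $\theta_\infty$. Then*

$$
\mathcal S(\theta_\infty)=0,\qquad \|\kappa(t)\|^3\sim3\beta\,\Psi(\theta_\infty)\,t,\qquad \Phi-\Phi_\infty=o(t^{-1/3}).
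$$

*If $\theta_\infty$ is also regular, it satisfies the first-order conditions for minimizing $\Psi$ at fixed predictions:*

$$
\nabla\Psi(\theta_\infty)\cdot u\ge0\qquad\text{for all }u\in\mathcal T\text{ with }Z'(\theta_\infty)u=0 . \tag{4.11}
$$

*Proof.* The states depend only on $\theta$ and $\epsilon=\beta/m$. Near $(\theta_\infty,0)$, the nudged energy is strongly convex and the rails are inactive. So the states are unique and analytic in $(\theta,\epsilon)$. Expanding (4.1) gives, also after differentiation,

$$
\Phi_\eta=\Phi(\theta)+\epsilon\Psi(\theta)+O(\epsilon^2).
$$

Hence $h=\epsilon\Psi+O(\epsilon^2)$, with $\Psi(\theta_\infty)>0$. Since $h/f\to\gamma$ at the times $t_k$, we obtain $\gamma=1$ and $\alpha=\beta\Psi(\theta_\infty)$. Both asymptotic formulas follow.

Since $p\to0$ at the same times, the transverse part of (2.3) reads

$$
\epsilon_k^{-1}\nabla\Phi(\theta_k)+\nabla\Psi(\theta_k)-\nu_k\to0,\qquad \nu_k\ge0,\quad\nu_k\cdot\theta_k=0 . \tag{4.12}
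$$

Multiplying by $\epsilon_k$ shows that $\mathcal S(\theta_\infty)=0$.

If $\theta_\infty$ is regular, choose finitely many vectors in $\mathcal T$ whose images under $Z'(\theta_\infty)$ form a simplex with zero in its interior. Their images under $Z'(\theta_k)$ then contain a fixed ball about zero in their convex hull. So each $u$ in (4.11) is a limit of vectors $u_k\in\mathcal T$ with $Z'(\theta_k)u_k=0$. For large $k$, we have $\nabla\Phi(\theta_k)\cdot u_k=0$ and $\nu_k\cdot u_k\ge0$. Pairing (4.12) with $u_k$ proves (4.11). ∎

For linear regression these conditions become global. Let $g_e(u)=u^2/2$, and let $A(\kappa)$ be the input-output matrix.

**Theorem 4.5 (Circuits containing a crossbar).** *In Theorem 4.1, suppose that the circuit is linear and contains every input-output edge. Suppose that $w=Wv+\chi$, where $W$ is row-stochastic, $\langle\chi v^\top\rangle=0$, and $\Sigma=\langle\chi\chi^\top\rangle$ is positive definite. Then $\Phi_\infty$ is the global minimum $\frac12\operatorname{tr}\Sigma$, and $\gamma=1$.*

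*Suppose further that there are no hidden nodes, that $W$ has positive entries, and that the inputs together with the all-ones vector span the input space. Then $\theta_\infty$ is the unique solution of*

$$
\text{minimize }\operatorname{tr}\big(D(\kappa)^{-1}\Sigma\big)\quad\text{subject to }\ \kappa\ge0,\ \ \|\kappa\|=1,\ \ A(\kappa)=W .
$$

*In particular, it depends on neither $\kappa(0)$ nor $\eta$.*

*Proof.* Put $\bar r=(A-W)v$. Then $r=\bar r-\chi$, $\langle rr^\top\rangle\ge\Sigma$, and

$$\Phi=\tfrac12\operatorname{tr}\Sigma+\tfrac12\langle\|\bar r\|^2\rangle.$$

Take the potential $\varphi$ from the proof of Lemma 4.2, with values in $[0,1]$, and free states with values in $[-1,1]$. Test (4.1) with $x_0+u\varphi$, where $u=c\,\mathcal R\,(r\cdot Q^\top\varphi)$ and $c$ is small. This gives $\Phi_\eta-\Phi\ge c'\mathcal R$, so $\mathcal R\to0$.

Since $\|\zeta\|^2\le C\mathcal R$, the outputs are off the rails at late times, and $\zeta=\beta(D-\beta)^{-1}r$.

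Let $\kappa^W$ be the crossbar with conductances $W$. Its energy is $\frac12\|Q^\top x-Wv\|^2$ plus a function of $v$. Since $\kappa^W\cdot\nu\ge0$,

$$
\kappa^W\cdot\dot\kappa\ \ge\ \big\langle\bar r^\top(D-\beta)^{-1}\bar r\big\rangle+\frac\beta2\big\langle\|(D-\beta)^{-1}r\|^2\big\rangle\ \ge\ c\,\frac{\langle\|\bar r\|^2\rangle}m+c\,\mathcal R^2 .
$$

The integral of the left side up to $T$ is at most $Cm(T)$, and $m(T)=o(\sqrt T)$. So the limit of $\langle\|\bar r\|^2\rangle$ is zero, and $\int_0^T\mathcal R^2dt\le Cm(T)$.

Since $\dot K\le C\mathcal R$ at late times, Cauchy–Schwarz gives $m(T)^2\le C\sqrt{T\,m(T)}$. Thus $m\le CT^{1/3}$ and $\gamma=1$. The integral bound then gives arbitrarily late times at which $\mathcal R(\theta)=m\,\mathcal R(\kappa)\le C$. So every output is live in $\theta_\infty$.

Under the further assumptions, $A(\theta_\infty)=W$ and Theorem 4.4 applies. To check regularity, let $\Delta$ have zero row sums. For large $s$, changing the crossbar conductances in the direction $D\Delta+sW\ge0$ changes $A$ at the rate $\Delta$.

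Without hidden nodes, $D$ and $DA$ are linear in $\kappa$. So the circuits with $A=W$ form a convex cone. On it, $\Psi=\|\kappa\|J$, where $J=\frac12\operatorname{tr}(D^{-1}\Sigma)$ is convex. For a unit vector $\theta\ne\theta_\infty$ in this cone, (4.11) with $u=\theta-\theta_\infty$ gives

$$
J(\theta)-J(\theta_\infty)\ge\nabla J(\theta_\infty)\cdot u\ge J(\theta_\infty)(1-\theta\cdot\theta_\infty)>0. \qquad ∎
$$

### 4.3. Collapse under positive nudging

Call the data *noisy* for the circuit if there is $\sigma>0$ with

$$
\langle rr^\top\rangle\ge\sigma^2\,\mathrm{Id}\qquad\text{for all }\kappa\in(0,\infty)^M. \tag{4.13}
$$

With one output, this just says that $\inf\Phi>0$.

The next theorem allows any treatment of vanished edges, including deletion and reflection. We require only a Lipschitz curve in $[0,\infty)^M$ such that, at almost every time, $\dot\kappa_e=U_e$ on all positive edges for some $U\in\mathcal U(\kappa)$.

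**Theorem 4.6 (Positive nudging disconnects every output).** *Suppose the data are noisy. Train by EP with $\eta>0$, or by CL with $0<\eta\le1$. Then there is a time*

$$T_*\le C\operatorname{tr}D(\kappa(0))$$

*after which $\kappa$ is constant and no output is connected to an input or to another output. For CL, the constant $C$ is independent of the trajectory and its initial point.*

*Proof.* Put $\delta=\operatorname{tr}D$. The quantity $r^\top Dr$ is the same for all free states, since constants on non-live components contribute vectors in $\ker D$. Taking limits of positive circuits in (4.13) therefore gives $\langle r^\top Dr\rangle\ge\sigma^2\delta$ for every $\kappa\ge0$.

For CL, $\zeta=-\eta r$. For EP, $r=-\zeta-j/\eta$, and $\delta$ is bounded because $K$ decreases. In both cases Lemma 3.1 gives $E\ge c\,r^\top Dr$. Hence, by (3.1) and Lemma 3.1,

$$
\dot K\le-c_0\delta,\qquad \|j\|\le C\delta,\qquad |\kappa_e\dot\kappa_e|\le C\delta. \tag{4.14}
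$$

For CL these constants do not depend on the trajectory. We claim that for every $t_0$,

$$
I(t_0):=\int_{t_0}^\infty\delta\,dt\le C_3\,\delta(t_0)^2. \tag{4.15}
$$

Fix $\delta_0>\delta(t_0)$ and a large constant $\Lambda$. There is $s\in[\delta_0,\Lambda^M\delta_0]$ such that no $\kappa_e(t_0)$ lies in $(s,\Lambda s)$. Split the edges into weak and strong at this gap. Let $T\le\infty$ be maximal with

$$\int_{t_0}^T\delta\,dt\le 2Ms^2/c_0.$$

By (4.14), each $\kappa_e^2$ changes by at most $C_2^2s^2$ on $[t_0,T)$, where $C_2$ does not depend on $\Lambda$. So weak edges stay below $(1+C_2)s$, and strong edges stay above $(\Lambda-C_2)s$.

Each diagonal entry of $D$ is a minimum over potentials with values in $[0,1]$, so $\delta$ is Lipschitz in $\kappa$. Therefore $\delta\le Cs$ on $[t_0,T)$. Lemma 3.2 now gives

$$
|\dot K_{\rm strong}|\le \frac{C\delta}{\Lambda-C_2}\le\frac{c_0\delta}2,
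$$

once $\Lambda$ is fixed large enough.

Thus $\dot K_{\rm weak}\le-c_0\delta/2$. Since $K_{\rm weak}(t_0)\le Ms^2/2$, we obtain $\int_{t_0}^T\delta\,dt\le Ms^2/c_0$. This forces $T=\infty$. Letting $\delta_0\downarrow\delta(t_0)$ proves (4.15).

Finally, $\dot I=-\delta\le-\sqrt{I/C_3}$. So $I$ vanishes by time $2\sqrt{C_3I(0)}\le2C_3\delta(0)$. From then on $D=0$, and $\kappa$ is constant by (4.14). ∎

**Remark 4.7.** In a linear circuit, (4.13) holds whenever the least-squares residuals have a positive definite second-moment matrix. After rescaling the data, this covers the Gaussian experiment on random circuits in [8].

In any circuit, (4.13) holds for almost every choice of targets once $B\ge M+O$. Indeed, the closure of the set of predictions is compact and definable, of dimension at most $M-1$. If (4.13) fails, all $B$ residuals of some point in this closure are orthogonal to one unit vector. The targets for which this happens form a set of dimension at most

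$$(M-1)+(O-1)+B(O-1)<BO.$$

### 4.4. Practical implications for the choice of nudge

One might expect exact conservation to be the safest choice. A path with three edges shows otherwise.

**Example 4.8.** Join an input at voltage $\frac14$, two outputs $z_1,z_2$, and ground in a line, using linear conductances $\kappa_1,\kappa_2,\kappa_3$. Take the two targets $(\frac34,\frac18\pm\frac14)$, with mean $\bar w$. These data are noisy. The infimum of the loss is $\frac5{32}$, approached as $z\to(\frac14,\frac18)$.

Start with loss close to this infimum. As long as the loss stays close, both $\kappa_2$ and $\kappa_3$ are comparable to $\mu=(\kappa_2^2+\kappa_3^2)^{1/2}$, and

$$
-\kappa_1\partial_1\Phi=(1-4z_1)\,z\cdot(\bar w-z)\asymp\mu/m .
$$

- For $\eta>0$, both outputs are cut off in finite time, by Theorem 4.6.
- For zero-nudge EP, conservation gives $\mu\dot\mu=-\kappa_1\dot\kappa_1\le-c\mu$. The second output is cut off in finite time.
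- For small $\eta<0$, neither output is cut off, and the loss tends to its infimum.

For the last claim, Theorem 4.1 gives times along which $\mathcal S\to0$. The displayed formula then forces $z_1\to\frac14$. The identity

$$\kappa_3\partial_3\Phi=4z_2\sum_i\big(\tfrac14-z_i\big)(\bar w_i-z_i)$$

forces $z_2\to\frac18$.

Here $\theta_\infty=(1,0,0)$, so the liveness hypothesis of Theorem 4.4 can fail. Perturbing only $z_2$ in (4.1) gives $f\ge c(\mu/m+1/\mu)\ge cm^{-1/2}$. Thus $\gamma\le\frac12$, and exponents below one do occur.

We turn to symmetric nudging. A *second-order scheme* consists of finitely many distinct real nodes $\rho_i$ and weights $\omega_i$ with

$$\sum_i\omega_i=0,\qquad\sum_i\omega_i\rho_i=1,\qquad\sum_i\omega_i\rho_i^2=0.$$

For $\eta>0$ its update is

$$
U_e=-\frac1\eta\sum_i\omega_i\big\langle g_e(d_e^\top x_{\rho_i\eta})\big\rangle .
$$

Let $k\ge3$ be the first order above two with $\mu_k:=\sum_i\omega_i\rho_i^k\ne0$. It exists by the Vandermonde determinant. Symmetric nudging has $k=3$.

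**Theorem 4.9 (Second-order schemes can lose their mass).** *Fix a second-order scheme and one of the two rules. There are a smooth voltage divider, three examples, and constants $c,\eta_0>0$ with the following properties. The loss has a minimizer with positive conductances, and along every trajectory:*

- *for CL, $\dot m\le-c\,\eta^{k-1}$ whenever $\eta\le\eta_0$ and $m>0$;*
- *for EP, $\dot m\le-c\,\eta^{k-1}m^{-k}$ whenever $m\ge\eta/\eta_0$.*

*The constants depend on neither $\eta$ nor the trajectory. So in finite time, CL with $\eta\le\eta_0$ removes both edges, and EP shrinks them to the size of the nudge.*

*Proof.* Take $G=\kappa_1g(z-v)+\kappa_2g(z)$, where

$$
g''(u)=1+\tfrac12\sin\!\Big(\frac{2q\,u^{k-2}}{(k-2)!}\Big),\qquad\text{so that}\qquad g(u)=\frac{u^2}2+\frac{q\,u^k}{k!}+O(u^{k+1}).
$$

Use the single input $v$ with targets $\frac v2+\frac12$, $\frac v2-\frac14$ and $\frac v2-\frac14$. For small $v>0$, the optimal output $v/2$ is attained with positive conductances.

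Let $\phi_k(\theta,v)$ be the coefficient of $\eta^k$ in $\langle E\rangle$ at conductances $\theta$. At $v=0$, scaling reduces its sign to the case $G=g(z)$. There $E=g(z_\eta)$, with

$$
z_\eta=\eta w\ \ \text{ for CL},\qquad z_\eta=\frac{\eta w}{1+\eta}-\frac{q(\eta w)^{k-1}}{(k-1)!}+O(\eta^k)\ \ \text{ for EP}.
$$

So $\phi_k$ is affine in $q$. Its slope is $\langle w^k\rangle/k!$ for CL and $-(k-1)\langle w^k\rangle/k!$ for EP. Since $\langle w^k\rangle>0$, we can choose $q$ with $\mu_k\phi_k>0$. By compactness, this inequality holds for all $\theta$ at some small $v>0$.

Put $\epsilon=\eta$ for CL and $\epsilon=\eta/m$ for EP. The expansion of $E$ starts at order two, and the moments of orders $2,\dots,k-1$ vanish. Hence

$$
m\dot m=\dot K=-\frac m\eta\big(\mu_k\phi_k\,\epsilon^k+O(\epsilon^{k+1})\big)
$$

uniformly in $\theta$, which proves both bounds. ∎

## 5. Discussion

At finite nudge, the sign of the mass drift determines the outcome of training on noisy data. Positive nudging disconnects the outputs. Negative nudging in EP, under (4.2), keeps them connected and removes its own bias over time. Both results use the fact that a gap in the conductances confines the drift to the edges below the gap.

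Unbounded growth need not be realized in hardware. The EP states depend only on $\theta$ and $\eta/m$. The same learning curve therefore results from holding the norm fixed by a global rescaling, while reducing the nudge like $1/m$ and the learning rate like $1/m^2$.

Our results assume continuous time, full batches and trainable, strongly monotone edges. They do not cover ideal diodes, fixed elements or stochastic updates. Theorem 4.1 gives stationarity, and we prove global optimality only in Theorem 4.5 and Example 4.8. We do not know whether the bound $\gamma\ge1/M$ has the right order. Finally, the CL update is unchanged when all conductances are rescaled, so growth cannot weaken its nudge. The long-time behavior of negatively nudged CL remains open.
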